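# Wavelet extraction of independent observations from mixtures under quadrant dependence and limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many i.i.d. observations of a component can be produced, with vanishing total variation error, from $n$ dependent observations of a mixture with known varying weights. All components are bounded, and the target is bounded away from zero and has Besov smoothness $s$. The weights satisfy a balance condition and have effective sample size $\kappa\to\infty$. For $s>1/2$, under the pairwise positive quadrant dependence and covariance conditions known to preserve the usual estimation rate, $N$ observations can be produced if and only if $N=o((\kappa\log\kappa)^{2s/(2s+1)})$. For $s>1$, we find the critical order under $k$-wise independence for every $2\le k\le n$, and we show that it becomes $\kappa$ when quadrant dependence is strengthened to association. For identically distributed $k$-wise independent data and $s>1$, a fixed fraction in $(0,1)$ of the sample size can be recovered if and only if $k/n^{1/(2s)}\to\infty$.

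## 1. Introduction

Let $X_1,\dots,X_n$ be random variables on $[0,1]$, where $X_i$ has density
$$h_i(x)=\sum_{d=1}^m w_d(i)f_d(x).$$
The probability vectors $(w_1(i),\dots,w_m(i))$ are known. The densities $f_1,\dots,f_m$ and the joint law of the sample are not. One component $f_\nu$ is of interest.

For independent data, this model is studied in [15], [18] and [19]. The weights enter the risk bounds through an effective sample size $\kappa=n/z_n$, defined in Section 2. Chesneau [4] showed that a linear wavelet estimator of $f_\nu$, or of a derivative, keeps its mean integrated squared error (MISE) rate when the data are Pairwise Positive Quadrant Dependent (PPQD) with small covariances. He also observed that the proofs for more elaborate methods do not readily carry over.

This raises a question about all methods at once. Can such a sample be used in place of an independent one, and of what size? We look for a randomization that turns the data into $N$ variables whose joint law is close to $f_\nu^{\otimes N}$ in total variation. Every estimator, test or confidence set designed for $N$ i.i.d. observations can then be applied to the output. The smallest attainable error is a deficiency in the sense of Le Cam [13].

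Deficiencies in density estimation are well understood for i.i.d. data [17, 20]. Related transformations between samples appear in [1] and [14]. Limited independence has mostly been studied through its effect on specified classes of functions [2, 9]. We know of no earlier determination of the deficiency of a nonparametric sample under pairwise or $k$-wise conditions.

Under the assumptions of Section 2, we obtain the following critical orders for $N$. The error tends to $0$ below the critical order and to $1$ above it.

| Joint law | Smoothness | Critical order |
|---|---|---|
| PPQD, with the covariance condition of [4] | $s>1/2$ | $(\kappa\log\kappa)^{2s/(2s+1)}$ |
| $k$-wise independent, $2\le k\le\kappa^{1/(2s)}$ | $s>1$ | $\big(\kappa k\log(e\kappa^{1/(2s)}/k)\big)^{2s/(2s+1)}$ |
| $k$-wise independent, $k\ge\kappa^{1/(2s)}$ | $s>1$ | $\kappa$ |
| Associated, with the covariance condition of [4] | $s>1$ | $\kappa$ |

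Dependence structures that share one MISE bound can therefore differ by a power of $\kappa$.

The formula has a simple explanation. A sample of size $N$ is sensitive to about $D=N^{1/(2s)}$ wavelet coefficients. To reproduce them, the output must carry about $ND/\kappa$ units of information about the noise in the data. A $k$-wise independent noise may have only $k\log(eD/k)$ units of entropy. Once the first quantity exceeds the second, the dependence becomes visible in the output.

Section 2 lists the assumptions and Section 3 the facts on wavelets that we need. Section 4 contains the procedures and the theorems, which are proved in Section 5.

## 2. Assumptions

Limits are taken as $n\to\infty$. The weights and the integers $m,\nu,k,N$ may depend on $n$.

**Assumption on $f_1,\dots,f_m$.** Fix $s>1/2$, $M>0$ and $0<c_*<1<C_*$. Let $\mathcal F$ be the set of vectors of densities such that
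$$\max_d\|f_d\|_\infty\le C_*,\qquad f_\nu\ge c_*,\qquad f_\nu\in B^s_{2,\infty}(M).$$
The other components need not be smooth. The densities in [4] vanish at the endpoints. For such densities, replacing each observation by a uniform variable with probability $1/2$ leads to our setting, with target $(1+f_\nu)/2$.

**Assumption on the weights of the mixture.** Let $\Gamma_n=(n^{-1}\sum_iw_d(i)w_{d'}(i))_{d,d'}$ be invertible, and put
$$z_n=(\Gamma_n^{-1})_{\nu\nu},\qquad \kappa=\frac n{z_n},\qquad \lambda_d=\frac{(\Gamma_n^{-1})_{\nu d}}{z_n},\qquad b_i=\frac1\kappa\sum_d\lambda_dw_d(i).$$
The numbers $nb_i$ are the coefficients $a_\nu(i)$ of [4, 15]. We assume that $\kappa\to\infty$ and that the balance condition $\max_d|\lambda_d|\le\Lambda$ holds for a constant $\Lambda$. By the Cauchy–Schwarz inequality, this condition holds whenever no diagonal entry of $\Gamma_n^{-1}$ exceeds $\Lambda^2z_n$. It allows $z_n\to\infty$. We have $\lambda_\nu=1$ and
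$$\sum_ib_ih_i=f_\nu,\qquad \sum_ib_i=1,\qquad \sum_ib_i^2=\frac1\kappa,\qquad |b_i|\le\frac\Lambda\kappa. \tag{2.1}$$
In particular $\kappa\le n$, with equality if $m=1$.

**Assumptions on $X_1,\dots,X_n$.** We consider three classes of joint laws with marginals $h_1,\dots,h_n$.

- $\mathcal Q$ consists of the PPQD laws, for which $\mathbb P(X_i>x,X_l>y)\ge\mathbb P(X_i>x)\mathbb P(X_l>y)$ whenever $i\ne l$, that satisfy
$$\sum_{l<i}i^3|b_i||b_l|\operatorname{Cov}(X_i,X_l)\le C_0/\kappa \tag{2.2}$$
for a fixed $C_0$. This is condition (2.8) of [4].
- $\mathcal A$ consists of the associated laws that satisfy (2.2). Association means that any two bounded, coordinatewise nondecreasing functions of the sample have nonnegative covariance.
- $\mathcal I_k$, for $2\le k\le n$, consists of the laws under which any $k$ of the variables are independent.

Thus $\mathcal I_k\subset\mathcal I_2\subset\mathcal Q$ and $\mathcal I_n\subset\mathcal A\subset\mathcal Q$. The bound on bivariate densities assumed in [4] may be added without changing our results, since our lower bounds use pairwise independent laws.

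For any of these classes $\mathcal P$, define
$$\delta(\mathcal P,N)=\inf_K\ \sup_{(f_d)\in\mathcal F}\ \sup_{P\in\mathcal P}\ \|KP-f_\nu^{\otimes N}\|_{TV}.$$
Here $K$ ranges over Markov kernels from $[0,1]^n$ to $[0,1]^N$, and $\|P-Q\|_{TV}=\sup_E|P(E)-Q(E)|$. Clearly $\delta(\mathcal P,N)$ is nondecreasing in $N$.

## 3. Wavelets and Besov balls

We use a boundary-corrected Daubechies basis of $\mathbb L^2([0,1])$, with regularity and number of vanishing moments larger than $\max(s,1)$; see [6]. At level $j$ there are $D=2^j$ scaling functions, which we collect in the vector $\boldsymbol\phi=(\phi_{j,a})_{0\le a<D}$. They satisfy
$$\operatorname{supp}\phi_{j,a}\subset\{x:|x-a/D|\le C/D\},\qquad |\boldsymbol\phi(x)|\le CD^{1/2},\qquad |\boldsymbol\phi'(x)|\le CD^{3/2}, \tag{3.1}$$
where $|\cdot|$ is the Euclidean norm. The orthogonal projection $P_j$ onto their span preserves constants and is bounded in the supremum norm, uniformly in $j$.

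The ball $B^s_{2,\infty}(M)$ is the set of functions $h$ whose detail coefficients satisfy $\sum_a\beta_{j,a}^2\le M^22^{-2js}$ at every level. For such $h$,
$$\|h-P_jh\|_2\le CD^{-s},\qquad \|h-P_jh\|_\infty\le CD^{1/2-s}. \tag{3.2}$$
We use two further standard facts about uniformly bounded members of this ball (see [10] for background). If $s>1$, they lie in a Hölder ball of some order $\alpha\in(1/2,1)$. Multiplication by a fixed $C^\infty$ function sends them into a ball $B^s_{2,\infty}(M')$.

## 4. Procedures and results

Set $\bar D=\kappa^{1/(2s)}$ and $\bar k=\min(k,\bar D)$, and define
$$H_k=\bar k\log(e\bar D/\bar k),\qquad D_k=(\kappa H_k)^{1/(2s+1)},\qquad N_k=D_k^{2s}.$$
Then $H_k\to\infty$ and
$$\bar k\le H_k\le D_k\le\bar D,\qquad N_kD_k=\kappa H_k,\qquad N_k\le\kappa. \tag{4.1}$$
Moreover $N_k=\kappa$ if $k\ge\bar D$, and $N_k\asymp(\kappa\log\kappa)^{2s/(2s+1)}$ if $k$ is bounded.

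**Procedure 1.** Take $D=2^j\in[D_2,2D_2)$ and put
$$\hat f(x)=\sum_{i\le D}b_i+\sum_{i>D}b_i\,\boldsymbol\phi(X_i)\cdot\boldsymbol\phi(x).$$
This function has integral one. If it is nonnegative, draw $N$ independent points from it. Otherwise return arbitrary points.

Apart from the treatment of the first $D$ observations, $\hat f$ is the estimator of [4], with its dimension increased by a factor of order $(\log\kappa)^{1/(2s+1)}$.

**Theorem 4.1.** *Let $s>1/2$, under the assumptions of Section 2. Then*
$$\delta(\mathcal Q,N)\to0\quad\Longleftrightarrow\quad N=o\big((\kappa\log\kappa)^{2s/(2s+1)}\big),$$
*and in that case the error of Procedure 1 tends to zero. If $N/(\kappa\log\kappa)^{2s/(2s+1)}\to\infty$, then $\delta(\mathcal Q,N)\to1$.*

For larger outputs, we compensate for the noise already present in the empirical coefficients.

**Procedure 2.** Take $D=2^j\in[D_k,2D_k)$ and $N'=2N/c_*$. Put
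$$\xi_i=\sqrt{N'}\,b_i\boldsymbol\phi(X_i)\mathbf 1_{\{i>D\}},\qquad A=\sum_i\xi_i\xi_i^\top,\qquad V=\sum_i\xi_i+(I-A)_+^{1/2}G, \tag{4.2}$$
where $G$ is an independent standard Gaussian vector. With an independent Brownian motion $W$, form
$$dY_x=(N')^{-1/2}\Big\{\Big(V-\int\boldsymbol\phi\,dW\Big)\cdot\boldsymbol\phi(x)\,dx+dW_x\Big\}. \tag{4.3}$$
Then convert $Y$ into $N$ points by Proposition 5.3.

**Theorem 4.2.** *Let $s>1$ and $2\le k\le n$, under the assumptions of Section 2.*

1. *If $N/N_k\to0$, then $\delta(\mathcal I_k,N)\to0$.*
2. *If $N/N_k\to\infty$, then $\delta(\mathcal I_k,N)\to1$.*
3. *If $k=O(\kappa^{1/(2s)})$, then $\delta(\mathcal I_k,N)\to0$ only if $N/N_k\to0$.*

No fixed order of independence therefore improves on the order attained in the pairwise case. Association does.

**Theorem 4.3.** *Let $s>1$, under the assumptions of Section 2. Then $\delta(\mathcal A,N)\to0$ if $N/\kappa\to0$, and $\delta(\mathcal A,N)\to1$ if $N/\kappa\to\infty$.*

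The last theorem gives the amount of independence needed to recover nearly the whole sample.

**Theorem 4.4.** *Let $m=1$ and $s>1$, under the assumptions of Section 2, and fix $\eta\in(0,1)$. Then*
$$\delta\big(\mathcal I_k,\lfloor(1-\eta)n\rfloor\big)\to0\quad\Longleftrightarrow\quad k/n^{1/(2s)}\to\infty.$$

The procedures use the value of $s$. The negative statements in Theorem 4.2 hold for all $s>1/2$, but we do not prove the matching upper bound for unbounded $k$ when $s\le1$. The lower bounds concern the replacement of an i.i.d. sample for all purposes. A particular problem can be easier, as the MISE bound of [4] shows.

## 5. Proofs

The letters $c,C$ denote positive constants that do not depend on $n$, $k$, the densities or the joint law. All convergences are uniform over the densities and laws considered, and all arguments remain valid along subsequences. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm and $\Phi$ for the standard normal distribution function.

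**Proposition 5.1.** *Let $\rho=N'/\kappa$. For every law in $\mathcal Q$ and every $v\in\mathbb R^D$,*
$$\operatorname{Var}\Big(\sum_{i>D}b_i\,v\cdot\boldsymbol\phi(X_i)\Big)\le\frac{C|v|^2}\kappa,\qquad \mathbb E\|A-\mathbb EA\|_F^2\le\frac{C\rho^2D^2}\kappa.$$

**Proof of Proposition 5.1.** For a positive quadrant dependent pair and $g\in C^1$, Newman's inequality [16, Lemma 3] states that
$$|\operatorname{Cov}(g(X_i),g(X_l))|\le\|g'\|_\infty^2\operatorname{Cov}(X_i,X_l).$$
As in [4], we combine it with (2.2), using $i>D$. Whenever $|t_i|\le|b_i|$, this gives
$$\operatorname{Var}\Big(\sum_{i>D}t_ig(X_i)\Big)\le\frac C\kappa\big(\|g\|_2^2+D^{-3}\|g'\|_\infty^2\big).$$
The first claim follows with $g=v\cdot\boldsymbol\phi$. For the second, take $t_i=\kappa b_i^2/\Lambda$ and $g=\phi_{j,a}\phi_{j,a'}$. By (3.1), each entry of $A$ has variance at most $C\rho^2D/\kappa$, and only $O(D)$ entries can be nonzero. ∎

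**Proposition 5.2.** *Let $s>1/2$. If $N/N_k\to\infty$, then $\delta(\mathcal I_k,N)\to1$. If $k=O(\bar D)$ and $\liminf N/N_k>0$, then $\liminf\delta(\mathcal I_k,N)>0$.*

The proof writes an independent law as an average of $k$-wise independent laws, under each of which a quantized posterior mean takes few values. Obtaining small supports by counting linear constraints is a known device [12]. The counting test is in the spirit of converse theorems for channel resolvability [8].

**Proof of Proposition 5.2.** Fix $t>0$ and $\omega\ge1$. In this proof let $N=\lfloor tN_k\rfloor$ and $D=\lceil\omega D_k\rceil$. Constants do not depend on $t$ or $\omega$, but $n$ is taken large in terms of them.

Choose $g\in C^\infty$, supported in $(0,1)$, with $g(1-x)=-g(x)$ and $\int g^2=1$. For $0\le a<D$, the function $g_a(x)=g(Dx-a)$ is supported in the cell $(a/D,(a+1)/D)$. For $\theta\in\{-1,1\}^D$, set
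$$f_d^\theta=1+\lambda_d\varepsilon\sum_a\theta_ag_a,\qquad \varepsilon=c_0D^{-s}.$$
The Besov norm of $\sum_a\theta_ag_a$ is at most $CD^s$. Hence these vectors belong to $\mathcal F$ when $c_0$ is a small constant and $n$ is large. The marginals are $h_i=1+\kappa b_i\varepsilon\sum_a\theta_ag_a$. Put
$$\Delta=\lim\sqrt N\varepsilon=c_0\sqrt t\,\omega^{-s},\qquad \beta^2=8\|g\|_\infty^2\,\varepsilon^2\kappa/D.$$
By (4.1), $\beta^2\le C/H_k\to0$.

*Step 1: generating the sample from $D$ Gaussian variables.* Let $\zeta_a\sim\mathcal N(\beta\theta_a,1)$ for $0\le a<D$. Independently, draw i.i.d. uniform variables $U_1,\dots,U_n$. If $U_i$ lies in cell $a$, define $u_i$ by
$$2\Phi(u_i)-1=\kappa b_i\varepsilon g_a(U_i).$$
For large $n$ we have $|u_i|\le2\|g\|_\infty\kappa|b_i|\varepsilon$. Let $\mathcal G$ be the event that, in every cell, the sum of the $u_i^2$ is at most $\beta^2$. The sum of the $(\kappa b_i)^2$ in a given cell has mean $\kappa/D$ and bounded terms. Bernstein's inequality therefore gives $\mathbb P(\mathcal G^c)\le De^{-c\kappa/D}\to0$.

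On $\mathcal G$, let $e_a$ be the vector of the $u_i/\beta$ in cell $a$, so that $|e_a|\le1$. With new independent standard Gaussian vectors $G_a$, form
$$e_a\zeta_a+(I-e_ae_a^\top)^{1/2}G_a.$$
Given $U$, the coordinates of this vector are independent with laws $\mathcal N(\theta_au_i,1)$. Let $\sigma_i$ be their signs. On $\mathcal G^c$, draw all the $\sigma_i$ independently, with the same conditional means $\theta_a\kappa b_i\varepsilon g_a(U_i)$.

Set $X_i=U_i$ if $\sigma_i=1$. Otherwise let $X_i$ be the reflection of $U_i$ about the midpoint of its cell. By the antisymmetry of $g$, the variable $X_i$ has density $h_i$. If the $\zeta_a$ are independent, so are the $X_i$.

Put $k'=\min(k,D)$. Given $U$, any $k$ observations involve at most $k'$ of the $\zeta_a$. Consequently, if $\zeta$ is $k'$-wise independent, the law of $X$ belongs to $\mathcal I_k$. Note also that, on $\mathcal G$, the passage from $\zeta$ to $X$ does not use $\theta$.

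*Step 2: decomposing the independent law.* Let $\theta$ be uniform, and let the $\zeta_a$ be independent given $\theta$. Given $\zeta$, the $\theta_a$ are independent with means $\bar\theta_a=\tanh(\beta\zeta_a)$. Set
$$J=\lceil\sqrt{D/k'}\,\rceil,\qquad L=k'\log(2eJD/k').$$
Then $L\ge k'$, $L\to\infty$ and $J^2L\le CD\log D=o(N)$.

Let $\tilde R_a$ be $\bar\theta_a/\beta$ clipped to $[-J,J]$. Round each $\tilde R_a$ at random, independently and without bias, to an adjacent integer $R_a$. Given $\theta$, the vector $R$ has a product law on $\{-J,\dots,J\}^D$.

Consider all laws on this finite set that have the same $k'$-dimensional marginals. They form a polytope defined by nonnegativity and by at most
$$\sum_{p\le k'}\binom Dp(2J)^p\le e^L$$
linear equations. Indeed, it suffices to prescribe the probabilities that at most $k'$ specified coordinates take specified nonzero values. Each vertex of the polytope is therefore supported on at most $e^L$ points.

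Write the product law as a convex combination of vertices. We can then introduce a random vertex $\pi$, drawn given $(\theta,R)$, such that $R$ has law $\pi$ given $(\theta,\pi)$. Given $(\theta,\pi,R)$, the $\zeta_a$ are independent, and the law of $\zeta_a$ depends only on $(\theta_a,R_a)$.

Hence, given $(\theta,\pi)$, the vector $\zeta$ is $k'$-wise independent with marginals $\mathcal N(\beta\theta_a,1)$. By Step 1, the conditional law $P_{\theta,\pi}$ of $X$ belongs to $\mathcal I_k$.

*Step 3: a test for the output.* For $y\in[0,1]^N$, put $S_a=N^{-1/2}\sum_lg_a(y_l)$. Let $E_{\theta,\pi}$ be the set of $y$ such that
$$\theta\cdot S\ge\Delta/2,\qquad |S|^2\le2,\qquad \max_a|S_a|\le D^{-1/5}, \tag{5.1}$$
and
$$v\cdot S\le10\sqrt L\quad\text{for every }v\in\operatorname{supp}\pi\text{ with }|v|^2\le9D. \tag{5.2}$$
We claim that
$$(f_\nu^\theta)^{\otimes N}(E_{\theta,\pi})\to\Phi(\Delta/2). \tag{5.3}$$

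First, $\theta\cdot S$ converges in law to $\mathcal N(\Delta,1)$ by the central limit theorem. Next, write
$$|S|^2=N^{-1}\sum_{l,l'}\sum_ag_a(y_l)g_a(y_{l'}).$$
The diagonal part tends to $1$ in probability. The remaining U-statistic has mean at most $N\varepsilon^2/D$ and variance at most $C(D^{-1}+N\varepsilon^2D^{-2})$, so it tends to $0$. Since $N\ge D$, we also have $\mathbb E\sum_aS_a^4\le C/D$. This deals with the last condition in (5.1).

Finally, for $v$ as in (5.2), the sum $v\cdot S$ has bounded mean and variance at most $18$. Its terms are bounded by $CJ/\sqrt N=o(L^{-1/2})$. By Bernstein's inequality, it exceeds $10\sqrt L$ with probability at most $e^{-2L}$ for large $n$. There are at most $e^L$ such vectors, which proves (5.3).

*Step 4: the behaviour of an arbitrary kernel.* Now let $y$ be the output of a kernel $K$ applied to $X$, under the joint law of Step 2. Decompose
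$$\theta\cdot S=(\theta-\bar\theta)\cdot S+(\bar\theta-\beta\tilde R)\cdot S+\beta(\tilde R-R)\cdot S+\beta R\cdot S. \tag{5.4}$$
We bound the last three terms on $\{y\in E_{\theta,\pi}\}$, outside an event of probability $o(1)$.

- We have $|\bar\theta-\beta\tilde R|^2\le\beta^2\sum_a(|\zeta_a|-J)_+^2$. The mean and variance of this sum are at most $CD/J^2\le CL$. By Chebyshev's inequality and $|S|^2\le2$, the second term is at most $C\beta\sqrt L$.
- Given $(\zeta,y)$, the third term is centred and has variance at most $\beta^2|S|^2$. Since $L\to\infty$, it is at most $\beta\sqrt L$.
- We have $R\in\operatorname{supp}\pi$, and $|R|^2\le\sum_a(|\zeta_a|+1)^2\le9D$ with probability tending to one. By (5.2), the fourth term is at most $10\beta\sqrt L$.

By (4.1),
$$\frac{\beta^2L}{\Delta^2}\le\frac{C\kappa L}{ND}\le\frac{CL}{t\omega H_k}.$$
There is therefore a constant $c_1>0$ such that these three terms sum to at most $\Delta/4$ whenever
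$$L\le c_1t\omega H_k. \tag{5.5}$$

On $\mathcal G$, the law of $\theta$ given $(\zeta,U,y)$ is its law given $\zeta$. Under the last two conditions of (5.1), the first term of (5.4) is thus conditionally a sum of independent centred variables, bounded by $2D^{-1/5}$ and of total variance at most $2$. By Lindeberg's theorem, it is at least $\Delta/4$ with conditional probability at most $\Phi(-\Delta/6)+o(1)$.

Hence the average of $KP_{\theta,\pi}(E_{\theta,\pi})$ over $(\theta,\pi)$ is at most $\Phi(-\Delta/6)+o(1)$, uniformly in $K$. Comparing with (5.3), we obtain, under (5.5),
$$\liminf\delta(\mathcal I_k,\lfloor tN_k\rfloor)\ge\Phi(\Delta/2)-\Phi(-\Delta/6)>0. \tag{5.6}$$

*Step 5: choice of $t$ and $\omega$.* Since $k'\ge\bar k$ and $D\le2\omega\bar D$,
$$L\le C(k'/\bar k)H_k\log(e\omega).$$
If $\omega=1$, then $k'/\bar k\le2$, so (5.5) holds for all large $t$. The right side of (5.6) tends to $1$ as $t\to\infty$. This proves the first claim, by monotonicity in $N$.

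If $k=O(\bar D)$, then $k'/\bar k$ is bounded independently of $\omega$. For any $t>0$, a sufficiently large $\omega$ gives (5.5). This proves the second claim. ∎

**Remark.** The test can be made to depend on $f_\nu$ alone. Replace each $X_i$, independently with probability $p_\pi$, by a uniform variable, where the $p_\pi$ are distinct numbers in $(0,(n+N)^{-2})$. This preserves $k$-wise independence and changes the probabilities above by $o(1)$. The new $f_\nu$ determines $(\theta,\pi)$. The lower bound is thus attained by a decision problem whose loss does not involve the dependence structure.

**Proof of Theorem 4.1.** The negative statements follow from Proposition 5.2 and $\mathcal I_2\subset\mathcal Q$.

For the positive statement, write $N=\tau N_2$ with $\tau\to0$. Increasing $N$ if necessary, assume $\tau\ge1/\log\kappa$. In this proof put $\rho=N/\kappa$, so that $\rho D\le C\tau\log D$. Let
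$$\bar f=\mathbb E\hat f=P_jf_\nu+\sum_{i\le D}b_i(1-P_jh_i).$$
By (2.1) and (3.2),
$$\|\bar f-f_\nu\|_\infty\to0,\qquad N\|\bar f-f_\nu\|_2^2\le C\tau+CND^2/\kappa^2\to0.$$
For large $n$, the function $\bar f$ is therefore a density with values in $[c_*/2,2C_*]$. The usual Hellinger bound gives $\|\bar f^{\otimes N}-f_\nu^{\otimes N}\|_{TV}\to0$.

Write $\hat f-\bar f=e\cdot\boldsymbol\phi$ and set
$$Z=\sqrt N\Big(\int\boldsymbol\phi\boldsymbol\phi^\top/\bar f\Big)^{1/2}e.$$
Proposition 5.1 gives $\mathbb EZZ^\top\preceq C\rho I$. Hence the event $\Omega=\{|Z|^2\le\frac12\log D\}$ has probability at least $1-C\tau$. On $\Omega$ we have $\|\hat f-\bar f\|_\infty^2\le CD\log D/N\to0$, so $\hat f$ is a density.

Let $q(y)=\mathbb E[\mathbf 1_\Omega\prod_l\hat f(y_l)/\bar f(y_l)]$. We compute its variance using an independent copy $(Z',\Omega')$, as in [11]. Since $e^x-1\le x+x^2e^{|x|}$,
$$\begin{aligned}
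\int(q-\mathbb P(\Omega))^2\,d\bar f^{\otimes N}
&=\mathbb E\Big[\mathbf 1_{\Omega\cap\Omega'}\big\{(1+Z\cdot Z'/N)^N-1\big\}\Big]\\
&\le|\mathbb EZ\mathbf 1_\Omega|^2+\sqrt D\,\mathbb E(Z\cdot Z')^2\\
&\le C\rho+C\rho^2D^{3/2}\to0.
\end{aligned}$$
Together with $\mathbb P(\Omega)\to1$, this shows that the law of the output is within $o(1)$ of $\bar f^{\otimes N}$. ∎

From now on $s>1$.

**Proposition 5.3.** *Fix $\eta\in(0,1)$ and let $N\to\infty$. Suppose that we observe $dY_x=f_\nu(x)\,dx+\sqrt{v(x)}\,dW_x$, where $v$ is known and $0\le v\le(1-\eta)f_\nu/N$. Then some kernel maps $Y$ to a law within $o(1)$ of $f_\nu^{\otimes N}$.*

**Proof of Proposition 5.3.** We use Nussbaum's theorem [17]. Over densities on $[0,1]$ that are uniformly bounded away from zero and lie in a Hölder ball of order $\alpha>1/2$, an i.i.d. sample of size $N$ from $f$ is asymptotically equivalent to the observation of $\sqrt f\,dx+(4N)^{-1/2}dW$.

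Write $f=f_\nu$. With an independent Brownian motion $W'$, set
$$dY^1=dY+\sqrt{v/\eta}\,dW',\qquad dY^2=dY-\sqrt{\eta v}\,dW'.$$
These processes are independent. A histogram $\tilde f$ based on $Y^1$, truncated below at $c_*$, attains
$$\|\tilde f-f\|_\infty=O_{\mathbb P}\big((\log N/N)^{\alpha/(2\alpha+1)}\big)=o_{\mathbb P}(N^{-1/4}).$$

Given $Y^1$, the process $(dY^2+\tilde f\,dx)/(2\tilde f^{1/2})$ has drift
$$\sqrt f+\frac{(f^{1/2}-\tilde f^{1/2})^2}{2\tilde f^{1/2}}=\sqrt f+o_{\mathbb P}(N^{-1/2}).$$
Its variance function $(1+\eta)v/(4\tilde f)$ is known, and is at most $1/(4N)$ with probability tending to one. Add independent noise to raise it to $1/(4N)$. The error in the drift costs $o(1)$ in total variation, and Nussbaum's theorem applies. ∎

With the notation (4.2), put
$$\rho=N'/\kappa,\qquad \mu_i=\mathbb E\xi_i,\qquad Z=\sum_i(\xi_i-\mu_i),\qquad \Sigma=\mathbb EA-\sum_i\mu_i\mu_i^\top.$$
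The matrix $\Sigma$ depends only on the marginals. Let $\gamma=\mathcal N(0,I)$ on $\mathbb R^D$.

**Proposition 5.4.** *Suppose that $D\to\infty$, $D^2/\kappa\to0$, $\rho\le1$, and $\mathbb EA\preceq(1-\eta)I$ for a fixed $\eta>0$. The law of $Z+(I-\Sigma)^{1/2}G$ is within $o(1)$ of $\gamma$ in total variation in each of the following cases:*

- *(a) the observations are independent;*
- *(b) their law is in $\mathcal A$, and $\rho\to0$;*
- *(c) their law is in $\mathcal I_k$, and $k/D\to\infty$;*
- *(d) their law is in $\mathcal I_k$, $k\to\infty$, $D_k\le D<2D_k$, and $N'=o(N_k)$.*

**Proof of Proposition 5.4.** *Moment bounds.* By (2.1) and (3.1),
$$|\xi_i|^2\le CN'b_i^2D\le C\rho D/\kappa,\qquad |\mu_i|^2\le CN'b_i^2,\qquad 0\preceq\Sigma\preceq\mathbb EA\preceq C\rho I. \tag{5.7}$$
Write $\mathbb E_0$ for expectation under independence. We use the moment form of Talagrand's inequality [7, Proposition 3.1]. For a sum $S$ of independent centred vectors of norm at most $b$, and for $p\ge1$,
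$$(\mathbb E|S|^p)^{1/p}\le C\Big(\mathbb E|S|+\sqrt{p\|\operatorname{Cov}S\|}+pb\Big).$$
Applied to $v\cdot Z$ and to $Z$, it gives
$$\mathbb E_0(v\cdot Z)^{2p}\le(Cp\rho|v|^2)^p\quad(p\le\kappa/D),\qquad \mathbb E_0|Z|^{2p}\le(C\rho D)^p\quad(p\le D). \tag{5.8}$$
Under $\mathcal I_k$, a polynomial in $Z$ of degree at most $k$ has the same expectation as under independence.

*Hermite expansions.* These are a standard tool for comparing Gaussian mixtures with matching moments; see [3]. For $0\preceq S\prec I$, let $q(z,S)\in\mathbb L^2(\gamma)$ be the density of $\mathcal N(z,I-S)$ with respect to $\gamma$. Let $q_r(z,S)$ be its Hermite component of degree $r$. The generating function of the Hermite polynomials gives
$$\int q(z,S)(y)\,e^{u\cdot y-|u|^2/2}\,d\gamma(y)=e^{u\cdot z-u^\top Su/2}.$$
It follows that $q_r$ is a polynomial of degree at most $r$ in $z$, that $q_r(tz,t^2S)=t^rq_r(z,S)$, and that $q_2(z,zz^\top)=0$.

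With $Q=(I-t^2S^2)^{-1}$, Mehler's formula in an eigenbasis of $S$ reads
$$\sum_rt^r\langle q_r(z,S),q_r(z',S)\rangle=(\det Q)^{1/2}\exp\Big\{tz^\top Qz'-\frac{t^2}2\big(z^\top QSz+z'^\top QSz'\big)\Big\}. \tag{5.9}$$
It holds for complex $t$ with $|t|\,\|S\|<1$.

*Case (a).* Put
$$Z_i=\sum_{l\le i}(\xi_l-\mu_l),\qquad A_i^\circ=\sum_{l\le i}(\xi_l\xi_l^\top-\mu_l\mu_l^\top),\qquad \gamma_i=\mathcal N(Z_i,I-A_i^\circ).$$
Stop the sequence $(\gamma_i)$ at the first index for which $\|\sum_{l\le i}\xi_l\xi_l^\top\|>1-\eta/2$. Since $\max_i|\xi_i|\to0$, the stopped sequence is well defined.

By Proposition 5.1, stopping has probability $o(1)$, and $\|A_n^\circ-\Sigma\|_F\to0$ in probability. By Pinsker's inequality, $\gamma_n$ is then within $o_{\mathbb P}(1)$ of $\mathcal N(Z,I-\Sigma)$. As $\gamma_0=\gamma$, it suffices to sum the norms of the conditional mean increments before stopping.

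Before stopping, $\gamma_i$ and $\gamma_{i-1}$ are the convolutions of the same measure
$$\mathcal N\big(Z_{i-1}-\mu_i,\ (1-\eta/2)I-A^\circ_{i-1}+\mu_i\mu_i^\top\big)$$
with $\mathcal N(\xi_i,\frac\eta2I-\xi_i\xi_i^\top)$ and $\mathcal N(\mu_i,\frac\eta2I-\mu_i\mu_i^\top)$, respectively.

For $|z|\le1/2$, write $q(z,zz^\top)(y)=1+z\cdot y+r_z(y)$. Homogeneity and the vanishing of $q_2$ give $\|r_z\|_2\le C|z|^3$. Also, $r_z$ is a centred function of $z\cdot y$, so $\langle r_z,r_{z'}\rangle=0$ when $z\cdot z'=0$.

Take $z=\sqrt{2/\eta}\,\xi_i$. After rescaling, the conditional mean increment has total variation at most $\|\mathbb Er_z-r_{\mathbb Ez}\|_2$. By (3.1), two independent copies of $z$ are orthogonal except with probability $C/D$. Therefore
$$\|\mathbb Er_z\|_2^2=\mathbb E\langle r_z,r_{z'}\rangle\le CD^{-1}(N'b_i^2D)^3,\qquad \|r_{\mathbb Ez}\|_2^2\le C(N'b_i^2)^3.$$
The increments sum to at most $C(N')^{3/2}D\sum_i|b_i|^3\le CD/\sqrt\kappa\to0$. This proves (a).

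In the remaining cases, it is enough to compare the given law with the independent one. For measurable $\varphi$ with $|\varphi|\le1$, put
$$F(z)=\mathbb E\varphi\big(z+(I-\Sigma)^{1/2}G\big).$$

*Case (b).* The Hessian of $F$ has operator norm at most $C$. Regard $F(Z)$ as a function of the observations. It does not involve the first $D$ of them. For $i>l>D$, its mixed derivative in $(x_i,x_l)$ is bounded by $c_{il}=CN'D^3|b_ib_l|$. Both functions $\sum_{i>l>D}c_{il}x_ix_l\pm F(Z)$ are therefore supermodular.

By [5], a supermodular function has at least as large an expectation under an associated law as under the product of its marginals. Hence, by (2.2),
$$|\mathbb EF(Z)-\mathbb E_0F(Z)|\le\sum_{i>l>D}c_{il}\operatorname{Cov}(X_i,X_l)\le C\rho\to0.$$

*Case (c).* Choose integers $\ell\le\min(k/2,\kappa/D)$ with $\ell/D\to\infty$. By Taylor's formula and (5.8), the two characteristic functions of $Z$ differ at $u$ by at most
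$$2\min\{1,(C|u|^2/\ell)^\ell\}.$$
After the Gaussian vector is added, they differ by at most $2e^{-c\ell-\eta|u|^2/4}$. By Fourier inversion, the two densities differ everywhere by at most $C^De^{-c\ell}$.

The ball $\{|y|^2\le BD\}$ has volume at most $(2\pi eB)^{D/2}$. Each of the two laws gives its complement mass at most $1/B$. Let $n\to\infty$ and then $B\to\infty$.

*Case (d).* Put $\tau=N'/N_k\to0$, $\ell=\lfloor\bar k/2\rfloor\to\infty$ and $x=\bar D/\bar k\ge1$. We have $\ell\le D$ and $D_k/\bar k\ge x^{2s/(2s+1)}\ge x^{2/3}$. It follows from (4.1) that
$$\rho\le\tau,\qquad \rho D\le C\tau\ell\log(ex),\qquad \rho^2D\le C\tau^2\ell x^{-1/2}. \tag{5.10}$$

Let $T=|Z|^2/(B\rho D)$ and $\Omega=\{T\le1\}$. By (5.8), we can fix $B$ so that $\mathbb E_0T^p\le e^{-p}$ for all integers $1\le p\le D$. In particular, $\mathbb P(\Omega^c)\le e^{-\ell}$ under every law in $\mathcal I_k$.

Let $q_>=\sum_{r>\ell}q_r(Z,\Sigma)$, and let primes denote an independent copy. On $\Omega\cap\Omega'$ and for $|t|\le2$, the right side of (5.9) has modulus at most $\exp(2|Z\cdot Z'|+C\rho^2D)$. Cauchy's estimates for the coefficients give
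$$|\langle q_>,q_>'\rangle|\le2^{-\ell}\exp\big(2|Z\cdot Z'|+C\rho^2D\big). \tag{5.11}$$

Applying (5.8) conditionally on $Z'$, we get
$$\mathbb P\big(|Z\cdot Z'|>\ell/10,\ \Omega'\big)\le(C\rho^2D/\ell)^\ell.$$
On $\Omega\cap\Omega'$ we always have $|Z\cdot Z'|\le B\rho D$. By (5.10), for large $n$,
$$\mathbb E\big[\mathbf 1_{\Omega\cap\Omega'}e^{4|Z\cdot Z'|}\big]\le e^{2\ell/5}+\big(C\tau^2x^{-1/2}(ex)^{C\tau}\big)^\ell\le e^{2\ell/5}+1.$$
Combining this with (5.10) and (5.11) yields
$$\big\|\mathbb E[\mathbf 1_\Omega\,q_>\otimes q_>]\big\|_F^2=\mathbb E\big[\mathbf 1_{\Omega\cap\Omega'}\langle q_>,q_>'\rangle^2\big]\le4^{-\ell}e^{C\tau^2\ell}(e^{2\ell/5}+1)\to0.$$

Let $F_\ell=\sum_{r\le\ell}\langle q_r(Z,\Sigma),\varphi\rangle$. This is a polynomial in $Z$ of degree at most $\ell$, and $F(Z)-F_\ell=\langle q_>,\varphi\rangle$. The last display therefore gives
$$\mathbb E\big[\mathbf 1_\Omega(F(Z)-F_\ell)^2\big]\to0 \tag{5.12}$$
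uniformly in $\varphi$ and over $\mathcal I_k$, which contains the independent law.

It remains to control $F_\ell$ on $\Omega^c$. There, $q_r(Z,\Sigma)=T^{r/2}q_r(Z/\sqrt T,\Sigma/T)$. Formula (5.9) with $t=1$ then gives $F_\ell^2\le T^\ell e^{C\rho D}$. Thus, for large $n$,
$$\mathbb E_0[\mathbf 1_{\Omega^c}F_\ell^2]\le e^{C\rho D}\,\mathbb E_0T^D\le1.$$
With (5.12) and $|F|\le1$, this shows that $\mathbb E_0F_\ell^2\le C$. Since $2\ell\le k$, the same bound holds throughout $\mathcal I_k$. Consequently
$$\mathbb E|F(Z)-F_\ell|\le o(1)+C\,\mathbb P(\Omega^c)^{1/2}\to0.$$
Finally $\mathbb EF_\ell=\mathbb E_0F_\ell$, so $\mathbb EF(Z)-\mathbb E_0F(Z)\to0$ uniformly in $\varphi$. ∎

**Proof of Theorems 4.2 and 4.3.** The negative statements follow from Proposition 5.2. For Theorem 4.3, apply it with $k=n$, using $\mathcal I_n\subset\mathcal A$ and $N_n=\kappa$.

For the positive statements we may assume $N\to\infty$. By passing to subsequences, we may also assume that $k$ is bounded or tends to infinity. The bounded case follows from Theorem 4.1. Otherwise use Procedure 2, taking $k=n$ for the class $\mathcal A$.

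We have $\rho\to0$, and $D^2/\kappa\le4\kappa^{1/s-1}\to0$. By Proposition 5.1 and (5.7),
$$\|A-\Sigma\|_F\le\|A-\mathbb EA\|_F+C\rho\to0$$
in probability. Replacing $A$ by $\Sigma$ in the definition of $V$ thus changes its law by $o(1)$. By case (d) or case (b) of Proposition 5.4, the law of $V$ is within $o(1)$ of $\mathcal N(\sum_i\mu_i,I)$.

The process (4.3) is then within $o(1)$ of a white noise model with variance $1/N'$ and drift $P_j\sum_{i>D}b_ih_i$. This drift can be replaced by $f_\nu$, because
$$N'\Big\|f_\nu-P_j\sum_{i>D}b_ih_i\Big\|_2^2\le CN'\big(D^{-2s}+D^2/\kappa^2\big)\to0. \tag{5.13}$$
Since $1/N'\le f_\nu/(2N)$, Proposition 5.3 completes the proof. ∎

**Proof of Theorem 4.4.** Here $\kappa=n$ and $b_i=1/n$. Write $f=f_1$. If $k/n^{1/(2s)}$ is bounded along a subsequence, Proposition 5.2 and $N_k\le n$ show that the deficiency does not tend to zero.

Conversely, suppose that $k/n^{1/(2s)}\to\infty$. Choose $D=2^j$ such that
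$$D/n^{1/(2s)}\to\infty,\qquad D/k\to0,\qquad D^2/n\to0.$$

We first select a rough approximation $f_0$ of $f$. Put $\epsilon=c_*\eta/32$. The parameter set is totally bounded in the supremum norm, so it has a finite $\epsilon$-net of positive $C^\infty$ functions. Fix an ordering of this net. The estimator $\hat f$ of Procedure 1, computed at the present level, satisfies
$$\|\hat f-f\|_\infty=O_{\mathbb P}(D/\sqrt n)+o(1)=o_{\mathbb P}(1).$$
Draw $U$ uniformly on $[\epsilon,2\epsilon]$. Let $f_0$ be the first element of the net within distance $U$ of $\hat f$, or the first element if there is none.

With probability tending to one, the same rule applied to $f$ gives the same result. We may therefore analyse the procedure as if $f_0$ were independent of the data, and condition on it. We then have $\|f/f_0-1\|_\infty\le\eta/8$.

Take $N'=(1-\eta/2)n$, and replace $\boldsymbol\phi$ by $\boldsymbol\phi/\sqrt{f_0}$ in the definition of $\xi_i$. Propositions 5.1 and 5.4 remain valid, since their proofs use only (3.1) and $\int(v\cdot\boldsymbol\phi)^2\le C|v|^2$. Moreover,
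$$\mathbb EA\preceq(1-\eta/2)(1+\eta/8)I\preceq(1-\eta/4)I.$$
In the definition of $V$, replace $A$ by
$$\hat\Sigma=A-\frac1{n-D}\Big(\sum_i\xi_i\Big)\Big(\sum_i\xi_i\Big)^\top.$$
The $\mu_i$ with $i>D$ are all equal, $|\sum_i\mu_i|\le C\sqrt n$, and $|Z|=O_{\mathbb P}(\sqrt D)$. With Proposition 5.1, this gives $\|\hat\Sigma-\Sigma\|_F\to0$ in probability.

Apply Proposition 5.4(c), together with the bound (5.13) for the function $f/\sqrt{f_0}$. The process (4.3) is within $o(1)$ of $(f/\sqrt{f_0})\,dx+(N')^{-1/2}dW$. Multiplying by $\sqrt{f_0}$ gives drift $f$ and variance function $v=f_0/N'$. For $N=\lfloor(1-\eta)n\rfloor$,
$$\frac{Nv}f\le\frac{1-\eta}{(1-\eta/2)(1-\eta/8)}<1,$$
so Proposition 5.3 applies. ∎

## References

[1] Axelrod, B., Garg, S., Han, Y., Sharan, V., Valiant, G. (2022) On the statistical complexity of sample amplification, arXiv:2201.04315.

[2] Benjamini, I., Gurel-Gurevich, O., Peled, R. (2012) On K-wise independent distributions and Boolean functions, arXiv:1201.3261.

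[3] Cai, T.T., Low, M.G. (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, The Annals of Statistics 39, 1012–1041.

[4] Chesneau, C. Wavelet linear estimation of a density and its derivatives from observations of mixtures under quadrant dependence.

[5] Christofides, T.C., Vaggelatou, E. (2004) A connection between supermodular ordering and positive/negative association, Journal of Multivariate Analysis 88, 138–151.

[6] Cohen, A., Daubechies, I., Vial, P. (1993) Wavelets on the interval and fast wavelet transforms, Applied and Computational Harmonic Analysis 1, 54–81.

[7] Giné, E., Latała, R., Zinn, J. (2000) Exponential and moment inequalities for U-statistics, High Dimensional Probability II, 13–38, Birkhäuser, Boston.

[8] Han, T.S., Verdú, S. (1993) Approximation theory of output statistics, IEEE Transactions on Information Theory 39, 752–772.

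[9] Haramaty, E., Lee, C.H., Viola, E. (2018) Bounded independence plus noise fools products, SIAM Journal on Computing 47, 493–523.

[10] Härdle, W., Kerkyacharian, G., Picard, D., Tsybakov, A. (1998) Wavelets, Approximation, and Statistical Applications, Lecture Notes in Statistics 129, Springer, New York.

[11] Ingster, Yu.I., Suslina, I.A. (2003) Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Lecture Notes in Statistics 169, Springer, New York.

[12] Koller, D., Megiddo, N. (1994) Constructing small sample spaces satisfying given constraints, SIAM Journal on Discrete Mathematics 7, 260–274.

[13] Le Cam, L. (1964) Sufficiency and approximate sufficiency, The Annals of Mathematical Statistics 35, 1419–1455.

[14] Lou, M., Bresler, G., Pananjady, A. (2024) Computationally efficient reductions between some statistical models, arXiv:2402.07717.

[15] Maiboroda, R.E. (1996) Estimation of the distributions of the components of mixtures having varying concentrations, Ukrainian Mathematical Journal 48, 618–622.

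[16] Newman, C.M. (1980) Normal fluctuations and the FKG inequalities, Communications in Mathematical Physics 74, 119–128.

[17] Nussbaum, M. (1996) Asymptotic equivalence of density estimation and Gaussian white noise, The Annals of Statistics 24, 2399–2430.

[18] Pokhyl'ko, D. (2005) Wavelet estimators of a density constructed from observations of a mixture, Theory of Probability and Mathematical Statistics 70, 135–145.

[19] Prakasa Rao, B.L.S. (2010) Wavelet linear estimation for derivatives of a density from observations of mixtures with varying mixing proportions, Indian Journal of Pure and Applied Mathematics 41, 275–291.

[20] Ray, K., Schmidt-Hieber, J. (2016) The Le Cam distance between density estimation, Poisson processes and Gaussian white noise, arXiv:1608.01824.
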